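\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}{Construction}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator*{\Ex}{\mathbf{E}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\msk}{\mathsf{msk}}
\newcommand{\dk}{\mathsf{dk}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\Setup}{\mathbf{Setup}}
\newcommand{\Issue}{\mathbf{Issue}}
\newcommand{\Generate}{\mathbf{Generate}}
\newcommand{\Detect}{\mathbf{Detect}}
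\newcommand{\Model}{\mathbf{Model}}
\newcommand{\Classifier}{\mathbf{Classifier}}
\newcommand{\RandRecover}{\mathbf{RandRecover}}
\newcommand{\Enc}{\mathbf{Enc}}
\newcommand{\Dec}{\mathbf{Dec}}
\newcommand{\Aux}{\mathbf{Aux}}
\newcommand{\Seal}{\mathbf{Seal}}
\newcommand{\Open}{\mathbf{Open}}
\newcommand{\Book}{\mathbf{Codebook}}
\newcommand{\Eval}{\mathbf{Eval}}
\newcommand{\CEval}{\mathbf{CEval}}
\newcommand{\Constrain}{\mathbf{Constrain}}
\newcommand{\RD}{\mathbf{D}}
\newcommand{\Sim}{\mathbf{Sim}}

\title{\textbf{When Black-Box Attribute-based Watermarking\\ Needs a Robust Classifier}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attribute-based watermarking, introduced by Huang, Lee, Raffel, and Tang, lets a model provider issue keys that detect only the outputs covered by a policy. Their scheme combines a pseudorandom code with a constrained pseudorandom function. It also assumes a classifier that recovers the attribute of an output after the output is corrupted. We ask whether stronger cryptography can replace this assumption.

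We show that it cannot, for schemes that use the code as a black box and support inner-product policies modulo two. The result holds at any constant rate of random bit flips, for every model that is \emph{fragile} under this noise, a class that includes all product distributions. From any such scheme we extract a classifier, not necessarily efficient, that outputs a polynomial-size list of attributes. Its accuracy on noisy \emph{unwatermarked} outputs is at least the detection advantage of the scheme, up to any inverse polynomial. Conversely, if the model admits randomness recovery, any such accuracy is attained by a scheme. The upper bound allows arbitrary crypto oracles, as well as ideal witness encryption and lockable obfuscation of circuits that call the code's decoder. It follows from a structure theorem for arbitrary policies. That theorem also rules out conjunctions over superlogarithmically many attributes in a simple model with a perfectly consistent classifier, and it determines which policy families can be delegated when the model's output is uniform.
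\end{abstract}

\section{Introduction}

A provider of a generative model may want others to be able to check where a piece of content came from. Undetectable watermarks make this possible without a loss in quality, since marked and ordinary outputs look alike to anyone without a key~\cite{CGZ24}. Pseudorandom error-correcting codes (PRCs) let such a mark survive a constant rate of corruption~\cite{CG24}, and later codes withstand stronger attackers~\cite{AAC25,CGG25}. In all of these schemes, one key tests every output.

Huang, Lee, Raffel, and Tang~\cite{HLRT26} proposed keys of limited scope. Each output has an attribute $x$, and the key for a policy $f$ detects the mark when $f(x)=1$. The other outputs remain undetectable to its holder. Their generator derives a PRC key from $x$ with a constrained pseudorandom function (CPRF). Their detector reads $x$ from the text with a classifier, derives the same PRC key, and decodes. This avoids storing one key for each of exponentially many attributes.

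The classifier carries much of the weight in this design. It must return the same attribute after the text is corrupted, and one wrong bit yields an unrelated PRC key. The experiments in~\cite{HLRT26} list misclassification among the sources of failure. In their conference example, a paper on medicine may be edited until the classifier also tags it as economics. The chair for medicine then loses the watermark, although the paper never left her area.

There is a natural way to try to do better. The generator knows $x$, so it could place $x$ inside the watermark and let predicate encryption decide who sees the mark. The difficulty is the order of the two steps. A detector must correct errors before it can decrypt, and successful error correction already shows that the text is marked. One might then hide the decoder in a lockable obfuscation, which opens only when the policy is satisfied. We show that no combination of these tools removes the need for the classifier.

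We work with an ideal PRC and an arbitrary \emph{crypto oracle}~\cite{LMW25}. The latter supplies CPRFs, functional encryption, generic groups, and ideal obfuscation, for circuits that do not call the PRC. We also allow ideal all-or-nothing encryption in the style of Garg, Mahmoody, and Mohammed~\cite{GMM17}, for circuits that \emph{may} call the PRC. The attacker holds at most one key, and the only corruption is a constant rate of random bit flips. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item \textbf{Detection is exactly as reliable as classification.} Suppose that the model is fragile (Definition~\ref{def:fragile}) and that the policies include inner products modulo two. If a scheme detects with advantage $\Delta$, then some classifier with polynomial list size finds the attribute of a noisy unwatermarked output with probability at least $\Delta-\eta$, for any inverse polynomial $\eta$ (Theorem~\ref{thm:classifier}). For models with randomness recovery, a list version of the scheme of~\cite{HLRT26} meets this bound (Theorem~\ref{thm:construction}). Their architecture is therefore optimal in this setting.

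\item \textbf{A structure theorem for arbitrary policies.} For a fragile model, every scheme yields two short lists of labels. One depends on the attribute. The other depends on the policy and an \emph{ordinary} noisy output. The lists meet about as often as the scheme detects, and they almost never meet outside the policy (Theorem~\ref{thm:structure}).

\item \textbf{Conjunctions are already impossible.} Consider a model that prints its $\ell$ attribute bits once and then any polynomial number of random bits. If $\ell$ is superlogarithmic, every scheme for conjunctions has negligible advantage (Theorem~\ref{thm:conj}).

\item \textbf{A characterization when the text reveals nothing.} For the uniform model, a policy family can be delegated if and only if it can be delegated by the naive method: one PRC key per label, with polynomially many labels per output and per policy (Theorem~\ref{thm:uniform}).
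\end{itemize}

The closest earlier results are separations for plain PRCs. Garg, Gunn, and Wang~\cite{GGW25} and D\"ottling, M\"uller, and Rajasree~\cite{DMR25} showed that generic cryptography does not give a PRC. Yamada~\cite{Yam26} showed that ideal PRCs do not give key agreement, and reports concurrent work of Wang and Wang. Wang, Wang, Yu, and Zheng~\cite{WWYZ26} determined which edit rates can be reached from ideal PRCs. None of these works considers delegated keys, and we know of no earlier lower bound for them. Our PRC oracle is essentially the one in~\cite{Yam26,WWYZ26}. From~\cite{GGW25} we take the method of recording frequent queries, which goes back to~\cite{IR89}, and bounding the others by hypercontractivity. The comparison of a decoder with a simulation from recorded history, and the exhaustive search over short histories, also appear in~\cite{WWYZ26}.

Two things change in our setting. First, secure watermarks exist in our oracle world, so the proof has to describe them. We isolate the first step at which the detector learns something that it could not have simulated. This step must be a successful PRC decoding, under a key that the detector would also have tried on unwatermarked text. Second, that key may be hidden under nested encryptions. The attacker uncovers it by running the detector on outputs inside its own scope. Encryptions that fail to open can leak information too, and a counting argument shows that this learning process still converges.

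Taken together, the results say that a black-box scheme for expressive policies inherits the error rate of the best list classifier. They do not cover schemes that use the algebra of a particular code, or that garble, homomorphically evaluate, or fully obfuscate its decoder. They also do not describe models that are not fragile, although a scheme meant for all high-entropy models must handle the fragile ones.

\section{Preliminary}

This section describes the models, classifiers, and idealized primitives that we use. The security parameter is $\kappa$, and ``polynomial'' and ``negligible'' refer to $\kappa$. We write $\dist$ for relative Hamming distance. We fix constants $0<\delta<p<1/2$. The channel $\cN$ flips each bit independently with probability $\delta$, and $p$ is the decoding radius of the PRC.

\subsection{Generative AI Models}

Attributes $x\in\cX$ and policies $f\in\cF$ have descriptions of polynomial length, and $f(x)\in\zo$. Under the consistency assumption of~\cite{HLRT26}, the prompt determines the attribute up to negligible error. We therefore fix one prompt for each attribute. We write $\Model(x)$ for the output distribution on $\zo^n$, where $n$ is polynomial. The generator is given $x$ and knows this distribution.

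\begin{definition}[List Classifier]
A classifier with list size $L$ is a randomized map $\Classifier$ from $\zo^n$ to subsets of $\cX$ of size at most $L$. Its \emph{accuracy} is
\[\min_{x\in\cX}\ \Pr\bigl[x\in\Classifier(\cN(\Model(x)))\bigr].\]
\end{definition}

The classifier assumed in~\cite{HLRT26} has list size one. It has accuracy $1-\negl(\kappa)$ when $\delta$ is below its robustness radius.

The next condition says that, for a fixed prompt, no rare feature of the output is likely to survive the noise. It places no restriction on how well the attribute itself survives.

\begin{definition}[Fragile Model]\label{def:fragile}
A model is \emph{fragile} if there is a constant $\gamma\in(0,1)$ such that, for every $x$ and every $g:\zo^n\to[0,1]$,
\[\Ex[g(y')g(y'')]\le \Ex[g(y')]^{1+\gamma}.\]
Here $y\gets\Model(x)$, and $y',y''$ are independent samples of $\cN(y)$.
\end{definition}

If each $\Model(x)$ is a product distribution, with arbitrary biases depending on $x$, then the model is fragile (Lemma~\ref{lem:product}). Our construction needs the following property in place of fragility. It is a version of the one used in~\cite{HLRT26}, and the constant $C$ is fixed in Section~\ref{sec:oracles}.

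\begin{definition}[Randomness Recovery]
A model \emph{admits randomness recovery} if it can be sampled as $y\gets\Model(x;c)$, using a uniform $c\in\zo^{C\kappa}$ and independent further coins, and there is a map $\RandRecover$ such that $\dist(\RandRecover(\cN(y)),c)\le p$ except with negligible probability, uniformly in $x$.
\end{definition}

\subsection{Pseudorandom Codes and Other Ideal Primitives}\label{sec:oracles}

Fix an integer $C$ with $C(1-H_2(p))\ge2$, where $H_2$ is the binary entropy. We sample three tables, whose entries are independent and uniform:
\[R(v)\in\zo,\qquad E(k,u)\in\zo^{C|k|}\ \text{ for }|u|=|k|,\qquad S(s)\in\zo^{3|s|}.\]
The indices are nonempty strings of all lengths, so a scheme may call each primitive at any security level. Below, ``first'' refers to lexicographic order.

\begin{definition}[Oracles]\label{def:oracles}
Let $G$ be any deterministic polynomial-time oracle algorithm. All parties may make the following queries.
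\begin{itemize}
\item $\Enc(k,u)$ returns $E(k,u)$.
\item $\Dec(k,z)$ returns the first $u$ with $\dist(E(k,u),z)\le p$, or $\bot$ if there is none.
\item $\Aux(v)$ returns $G^R(v)$.
\item $\Seal(s)$ returns $S(s)$. We call $s$ a \emph{box} and $S(s)$ its \emph{handle}.
\item $\Open(h,w)$ finds the first $s$ with $S(s)=h$. It parses $s$ as a circuit followed by arbitrary data. The circuit may have gates for all five oracles. The answer is $s$ if the circuit accepts $w$, and $\bot$ in every other case.
\end{itemize}
An adversary may also query $\Book(k)$, which returns the whole function $E(k,\cdot)$.
\end{definition}

A circuit description is at least as long as the total input length of its oracle gates. Hence the boxes entered directly from $s$ have total length at most $|s|/3$, and each query causes only polynomially many nested queries.

Under a random key, $\Enc$ with a random $u$ and $\Dec$ form a PRC that detects a codeword after any pattern of errors of rate at most $p$. The oracle $\Book$ does not affect its security, since it requires the key. It expresses the fact that a PRC promises no secrecy against a party who knows the key. The oracle $\Aux$ is a crypto oracle in the sense of~\cite{LMW25,GGW25}. The pair $\Seal,\Open$ is a variant of the ideal witness encryption of~\cite{GMM17}. Sealing a circuit together with a message and random padding gives witness encryption and lockable obfuscation~\cite{GKW17,WZ17}. With signatures, it gives predicate encryption that hides the attribute from unauthorized keys.

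\section{Black-Box Attribute-based Watermarking: Definition, Limits, and Construction}

We keep the syntax of~\cite{HLRT26}, omitting the master detector, which plays no role here. Unless stated otherwise, probabilities include the choice of the tables.

\begin{definition}
A \emph{black-box scheme} for $(\Model,\cX,\cF)$ consists of stateless randomized algorithms
\[\Setup(1^\kappa)\to\msk,\quad \Issue(\msk,f)\to\dk_f,\quad \Generate(\msk,x)\to y\in\zo^n,\]
and $\Detect(\dk_f,y)\to0/1$, with access to the five oracles for some choice of $G$. Their outputs have polynomial length, and they make polynomially many queries of polynomial length. Their running time is not restricted.
\end{definition}

An authorized key should tell a noisy marked output from a noisy ordinary one.

\begin{definition}[Detection Advantage]
The scheme has \emph{advantage} $\Delta=\Delta(\kappa)$ if, whenever $f(x)=1$,
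\[\Pr[\Detect(\dk_f,\cN(\Generate(\msk,x)))=1]-\Pr[\Detect(\dk_f,\cN(\Model(x)))=1]\ge\Delta.\]
\end{definition}

We ask for undetectability only against one key and against prompts fixed in advance.

\begin{definition}[Undetectability]\label{def:undetectable}
The scheme is \emph{undetectable} if for every polynomial $q$ there is a negligible $\nu$ with the following property. Fix attributes $x_1,\dots,x_q$, and give the adversary either no key or the key $\dk_f$ of a fixed policy. If the adversary makes at most $q$ queries of length at most $q$, then it distinguishes the following environments with advantage at most $\nu$.
\begin{itemize}
\item $\mathsf{Env}$: the adversary receives $y_i\gets\Generate(\msk,x_i)$ for each $i$.
\item $\mathsf{Env}'$: the adversary receives $y_i\gets\Generate(\msk,x_i)$ if it holds a key and $f(x_i)=1$. It receives $y_i\gets\Model(x_i)$ otherwise.
\end{itemize}
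\end{definition}

As usual in oracle separations, only the adversary's queries are bounded. A fully black-box reduction~\cite{RTV04} must handle such adversaries, and would turn a successful one into an attack with polynomially many queries on one of the ideal primitives.

\subsection{Limits}

Our main technical result removes all cryptography from a scheme. What remains is a pair of lists, neither of which depends on a watermarked output. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Structure]\label{thm:structure}
Suppose that an undetectable black-box scheme for a fragile model has advantage $\Delta$. For every inverse polynomial $\eta$ there are a polynomial $L$ and a negligible $\nu$ such that the following holds for all large $\kappa$. There are jointly distributed sets $\Lambda(x)$ and $\Gamma(f,w)$ of size at most $L$, indexed by $x\in\cX$, $f\in\cF$, and $w\in\zo^n$, with two properties.
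\begin{enumerate}[label=(\roman*)]
\item If $f(x)=1$ and $W\gets\cN(\Model(x))$ is independent of the sets, then
\[\Pr[\Lambda(x)\cap\Gamma(f,W)\ne\emptyset]\ge\Delta-\eta.\]
\item If $f(x)=0$, then $\Pr[\Lambda(x)\cap\Gamma(f,w)\ne\emptyset]\le\nu$ for every $w$.
\end{enumerate}
\end{theorem}

In the proof, $\Gamma$ consists of keys that the detector passes to $\Dec$. A scheme that uses only $\Aux$ thus has negligible advantage, which recovers the separation of~\cite{GGW25}.

For $\cX\subseteq\zo^\ell$, the \emph{inner-product policies} accept $x$ when $\langle r,x\rangle=b\pmod 2$, for some $r\in\zo^\ell$ and $b\in\zo$.

\begin{theorem}[A Robust Classifier Is Necessary]\label{thm:classifier}
Let the model be fragile, and let $\cF$ contain the inner-product policies. Suppose that an undetectable black-box scheme has advantage $\Delta$. Then for every inverse polynomial $\eta$ there is a classifier, not necessarily efficient, with polynomial list size and accuracy at least $\Delta-\eta$ for all large $\kappa$.
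\end{theorem}

As an example, let $\cX=\zo^\ell$ with $\ell=\omega(\log\kappa)$. The \emph{prefix model} outputs $x$ followed by $n-\ell$ uniform bits. Reading the prefix is a perfectly consistent classifier. After noise, however, a list of size $L$ has accuracy at most $L(1-\delta)^\ell$, as one sees by taking $x$ uniform. So every undetectable black-box scheme for inner products has negligible advantage.

It would not help to require detection only when the noisy prefix still satisfies the policy. For an inner-product policy that happens with probability at least $1/2$, so a scheme with negligible false positives would still have advantage close to $1/2$. The prefix model also defeats the simplest policies.

\begin{theorem}[Conjunctions]\label{thm:conj}
Let $\ell=\omega(\log\kappa)$, and let $\cF$ contain all conjunctions of literals on $\zo^\ell$. For every polynomial $n\ge\ell$, every undetectable black-box scheme for the prefix model has negligible advantage.
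\end{theorem}

The bound on $\ell$ is tight once $n\ge\ell+C\kappa$. For $\ell=O(\log\kappa)$ a classifier can list every attribute, and Theorem~\ref{thm:construction} applies.

Some attributes, such as a course identifier, may leave no trace in the text. The \emph{uniform model}, in which $\Model(x)$ is uniform for all $x$, represents this case.

\begin{theorem}[Arbitrary Policies in the Uniform Model]\label{thm:uniform}
For any $\cX$ and $\cF$, the following are equivalent, each for all large $\kappa$.
\begin{enumerate}[label=(\alph*)]
\item For some polynomial $n$, the uniform model has an undetectable black-box scheme with inverse-polynomial advantage.
\item There are jointly distributed sets $\Lambda(x)$ and $\Gamma(f)$ of polynomial size that meet with probability at least $1/2$ when $f(x)=1$, and with uniformly negligible probability when $f(x)=0$.
\item For some polynomial $n$, the uniform model has a black-box scheme with advantage $1-\negl(\kappa)$ that is undetectable even given keys for polynomially many policies fixed in advance.
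\end{enumerate}
\end{theorem}

\subsection{Construction}

To match Theorem~\ref{thm:classifier}, we take the scheme of~\cite{HLRT26} and let the detector try each attribute on a list. The scheme uses a CPRF~\cite{BW13}, which $\Aux$ provides in ideal form. The value $\Eval(\msk,x)$ consists of $\kappa$ entries of $R$ indexed by $(\msk,x)$. The key $\Constrain(\msk,f)$ is an authenticated encryption of $(\msk,f)$ under a separate part of $R$. The query $\CEval(\dk,x)$ decrypts $\dk$, and returns $\Eval(\msk,x)$ if $f(x)=1$ and $\bot$ otherwise.

\begin{construction}\label{con:list}\leavevmode
\begin{itemize}
\item[-] $\Setup(1^\kappa)$: output a uniform $\msk\in\zo^\kappa$.
\item[-] $\Issue(\msk,f)$: output $\Constrain(\msk,f)$.
\item[-] $\Generate(\msk,x)$:
\begin{enumerate}[nosep]
\item Set $k_x\gets\Eval(\msk,x)$ and sample $u\gets\zo^\kappa$.
\item Output $\Model(x;\Enc(k_x,u))$.
\end{enumerate}
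\item[-] $\Detect(\dk,y)$:
\begin{enumerate}[nosep]
\item Compute $k_{x'}\gets\CEval(\dk,x')$ for each $x'\in\Classifier(y)$.
\item Output $1$ if some $k_{x'}\ne\bot$ has $\Dec(k_{x'},\RandRecover(y))\ne\bot$, and $0$ otherwise.
\end{enumerate}
\end{itemize}
\end{construction}

\begin{theorem}\label{thm:construction}
Suppose that the model admits randomness recovery, the policies are polynomial-size circuits, and $\Classifier$ has polynomial list size and accuracy $\Delta$. Then Construction~\ref{con:list} is an undetectable black-box scheme with advantage $\Delta-\negl(\kappa)$.
\end{theorem}

\appendix

\section{Definitions}\label{app:defs}

This appendix defines the objects used to prove Theorem~\ref{thm:structure}. Fix the scheme, the constant $\gamma$, and an inverse polynomial $\eta\le1$. Also fix a distribution $\mu$ on the pairs $(x,f)$ with $f(x)=1$, and let $\mu_f$ be the law of $x$ given $f$. No bound below depends on $\mu$.

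\subsection{Operations and Parameters}

A table entry is a \emph{cell}. Once nested queries are expanded, every run consists of two kinds of \emph{operations}. A \emph{read} looks up one cell, on behalf of $\Enc$, $\Seal$, or $\Aux$. A \emph{search} looks for \emph{matching} cells. The search $\Dec(k,z)$ is matched by the cells $E(k,u)$ within distance $p$ of $z$. The search that begins $\Open(h,w)$ is matched by the cells $S(s)$ equal to $h$.

Let $T\ge\kappa$ be a polynomial that bounds the number of operations in $\Setup$ and $\Issue$ together, in $\Generate$, and in $\Detect$. Let it also bound the lengths of all keys, outputs, and operands. Rounding $J,M,M',Q,\lambda$ up to integers, set
\begin{gather*}
\zeta=\frac{\eta}{12},\qquad \eps=\frac{\zeta^2}{6T^2},\qquad J=\frac{3T}{\zeta},\qquad M=2T\eps^{-1/\gamma},\qquad M'=\frac{MT}{\zeta^2},\\
\theta=\frac{\zeta}{2MT},\qquad Q=\frac{10T(J+M+M')}{\theta},\qquad \lambda=10\log_2Q .
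\end{gather*}
Then $Q$ is polynomial. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to an additive $O(Q^{-2})$. This absorbs negligible terms.

The cells $E(k,u)$ with $|k|\le\lambda$ and $S(s)$ with $|s|\le\lambda$ are \emph{short}, and so are the boxes $s$ with $|s|\le\lambda$. There are polynomially many short cells, and every experiment reads them all at the outset. By the choice of $C$ and of the handle length, every fixed search satisfies
\begin{equation}\label{eq:sparse}
\sum_{c\text{ not short}}\Pr[\text{cell }c\text{ matches}]\le2^{-\lambda}\le Q^{-10}.
\end{equation}

\subsection{The Restricted Detector and the Learning Phase}

\begin{definition}[Restricted Detector]
A \emph{state} is a pair $(A,B)$. Here $A$ is a set of cells with their values, and $B$ is a set of boxes whose cells lie in $A$. The restricted detector $\RD$ runs $\Detect(\dk_f,\cdot)$ with two changes, which apply at every level of nesting.
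\begin{itemize}
\item A search considers only the cells in $A$ and those read earlier in this run.
\item If $\Open$ finds a box that is neither in $B$ nor sealed earlier in this run, it returns $\bot$ without evaluating the box.
\end{itemize}
Reads use the true tables. The run halts with output $0$ if it would exceed a bound given by $T$.
\end{definition}

There are two kinds of \emph{deviation}. A search is a \emph{miss} if it is matched by a cell that it does not consider. An $\Open$ query is a \emph{refusal} if it is not a miss and $\RD$ declines to evaluate a box that would have opened. Until its first deviation, $\RD$ follows the true run, with the interiors of some rejecting boxes deleted. In particular, without a deviation the two runs have the same output. The first deviation can be found by performing the true run alongside $\RD$.

\begin{definition}[Learning Phase]
Given $f$, $\msk$, and $\dk_f$, let $A$ start as the short cells together with the cells read by $\Setup$ and $\Issue$. Let $B$ start as the short boxes. In round $j=1,\dots,J$, sample
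\[x_j\gets\mu_f,\qquad W_j\gets\cN(\Model(x_j)),\qquad Y_j\gets\cN(\Generate(\msk,x_j)),\]
and run $\RD$ on $W_j$ and on $Y_j$ with fresh coins.
\begin{itemize}
\item If the first deviation on $W_j$ is a miss, this is a \emph{miss round}. Add to $A$ the first missed cell and the cells read earlier in that run. Add to $B$ the boxes sealed earlier in that run.
\item Otherwise, if the first deviation on $W_j$ or on $Y_j$ is a refusal, this is a \emph{refusal round}. Add the refused box to $B$, preferring the one from $W_j$.
\item Otherwise the round is \emph{quiet}, and the state is unchanged.
\end{itemize}
The \emph{learned state} is the state before round $t$, for a uniform $t\in[J]$.
\end{definition}

\subsection{The Simulator, the Tests, and the Lists}

Each operation has an \emph{item}. It is the name of the cell for a read, the key for a $\Dec$ search, and the handle for an $\Open$ search. Items of different kinds are regarded as distinct. A run has at most $T$ items.

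\begin{definition}[Main Experiment]
Sample $(x,f)\gets\mu$, the tables, $\msk$, $\dk_f$, and the learned state $(A,B)$, stopping the learning phase before round $t$. Sample a uniform $j\in\{0,\dots,M'-1\}$. Run $\RD$ on $M+j$ independent samples of $\cN(\Model(x))$. An item is \emph{old} if it occurs in one of the first $M$ of these runs, and \emph{new} otherwise. Let $K$ be the set of all cells read so far in the experiment, with their values. The \emph{advice} $\sigma$ consists of $\dk_f$, $A$, $B$, $K$, and the old items.
\end{definition}

The advice has length bounded by a fixed polynomial. The simulator $\Sim_\sigma$ runs like $\RD$, but makes no oracle queries. It reads a cell in $K$ from the advice. It gives any other cell a private uniform value, which it keeps for the rest of that run.

\begin{definition}[Tests]
For every possible advice string $\sigma$ within the length bound, we define the following functions from $\zo^n$ to $[0,1]$. On input $y$, each run of $\Sim_\sigma$ receives its own sample of $\cN(y)$.
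\begin{itemize}
\item $\tau^1_\sigma$ is the expected number of new items common to two independent runs, divided by $T$.
\item $\tau^2_\sigma$ is the probability that a run outputs $1$.
\item $\tau^3_\sigma$ is the probability that a run makes a search matched by a cell of $K$ that the search does not consider.
\item $\tau^4_{\sigma,V}$, for a set $V$ of old keys, is the probability that a run calls $\Dec$ with a key in $V$.
\item $\tau^5_{\sigma,k}$, for a key $k$, is the probability that a run makes a search $\Dec(k,z)$ that is matched, in the true table $E(k,\cdot)$, by a cell outside $K$.
\end{itemize}
Tests of the first four kinds do not depend on the tables, and we call them \emph{plain}. For fixed tables and $\msk$, let
\[\gap_x(\tau)=\Ex[\tau(\Generate(\msk,x))]-\Ex[\tau(\Model(x))].\]
A key $k$ \emph{reveals} $x$ if $\gap_x(\tau^5_{\sigma,k})\ge\theta$ for some $\sigma$.
\end{definition}

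\begin{definition}[Lists]\label{def:lists}
Sample the tables and $\msk$. Let $\Lambda(x)$ be the set of keys $k$ that reveal $x$ and for which $\Generate(\msk,x)$ reads a cell $E(k,\cdot)$ with probability at least $\theta$. For each $f$ in the support of $\mu$, sample $\dk_f$, a learned state, and coins for $\RD$. Let $\Gamma(f,w)$ be the set of keys that $\RD(w)$ passes to $\Dec$ before its first deviation. For any other $f$, let $\Gamma(f,w)=\emptyset$.
\end{definition}

Both lists have size at most $L=\lceil T/\theta\rceil$.

\section{Theoretical Proofs}\label{app:proofs}

We prove Theorem~\ref{thm:structure} through Lemmas~\ref{lem:forward}--\ref{lem:meet}, and then derive the other theorems.

\subsection{The Structure Theorem}

The \emph{forward version} of an experiment uses the same tables and coins, but every search ignores the cells that the experiment has not yet read.

\begin{lemma}\label{lem:forward}
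In the forward version of an experiment without $\Book$ queries, the unread cells are independent and uniform given the history. If the experiment has at most $Q$ operations after reading the short cells, then except with probability $Q^{-9}$ no search is matched by an unread cell, and the two versions coincide.
\end{lemma}
\begin{proof}
The forward version inspects a cell only by reading it, which gives the first claim. Apply~\eqref{eq:sparse} to each of its searches and take a union bound.
\end{proof}

We apply the lemma to the main experiment, followed by at most one run of $\Generate$ and two runs of $\RD$. For this purpose each search of $\RD$ is also performed on the full tables, and the result is discarded. The total is at most $Q$ operations.

\begin{lemma}\label{lem:quiet}
Use the learned state and a fresh $x\gets\mu_f$. Let $W\gets\cN(\Model(x))$ and $Y\gets\cN(\Generate(\msk,x))$. The probability that $\RD(W)$ deviates, or that the first deviation of $\RD(Y)$ is a refusal, is $\lesssim\zeta$.
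\end{lemma}
\begin{proof}
This is the probability that round $t$ is not quiet. Call a box \emph{locked} if its cell is in $A$ and it is not in $B$. At most $T$ boxes are locked at the start. A miss round adds at most one locked box, and a refusal round removes one. So if there are fewer than $T$ miss rounds, at most $3T\le\zeta J$ rounds are not quiet. It remains to bound the probability of $T$ miss rounds.

By Lemma~\ref{lem:forward}, we may replace $\Setup$ and $\Issue$ by their forward versions. Condition on their runs, the short cells, all $x_j$ and $W_j$, and the coins of $\RD$. The cells outside the initial $A$ are still independent and uniform.

Up to and including the $T$-th miss round, at most $3T$ rounds are not quiet and at most $2T$ boxes are locked at any time. A \emph{schedule} lists the indices of these rounds. For a miss round, it gives the position of the miss in the run. For a refusal round, it gives the rank of the refused box among the locked boxes. There are at most $(3JT+1)^{3T}\le Q^{3T}$ schedules.

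Given a schedule and names of cells $c_1,\dots,c_T$, we can replay the changes of state using reads alone. In a refusal round, move the indicated box to $B$. In the $i$-th miss round, run $\RD$ up to the indicated search. Check that $c_i$ is not among the cells that this search considers, read $c_i$, and check that it matches. Then update the state. The replay never uses $Y_j$ and never evaluates a locked box.

Every cell that the replay has read lies in $A$ or was read in the current run. Hence $c_i$ is unread whenever it passes the first check. By~\eqref{eq:sparse}, given the replay so far, the expected number of choices of $c_i$ that pass both checks is at most $Q^{-10}$. For a fixed schedule, the expected number of sequences that pass all checks is therefore at most $Q^{-10T}$. If there are $T$ miss rounds, then some schedule and some sequence pass. This has probability at most $Q^{-7T}$.
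\end{proof}

The next lemma is the only place where undetectability is used.

\begin{lemma}\label{lem:tests}
The following probabilities are negligible, uniformly in $x$ and $f$.
\begin{enumerate}[label=(\alph*)]
\item The probability that some plain test has $|\gap_x(\tau)|\ge\eps$.
\item For $f(x)=0$, the probability that a procedure outputs a key that reveals $x$. The procedure receives $\dk_f$ and polynomially many marked outputs, for attributes that satisfy $f$ and are chosen in advance. It makes polynomially many queries and outputs polynomially many keys.
\end{enumerate}
The bound in (b) depends on the procedure only through these polynomials.
\end{lemma}
\begin{proof}
(a) An adversary with no key obtains $N$ outputs for $x$. For each plain test, it compares the average over these outputs with the exact mean under $\Model(x)$. It answers $1$ if some difference is at least $\eps/2$ in absolute value. This requires no queries.

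Given the tables and $\msk$, the outputs are independent and identically distributed. There are $2^{\poly(\kappa)}$ plain tests. By Hoeffding's inequality, for a large enough polynomial $N$, all the averages are within $\eps/4$ of their expectations except with probability $2^{-\kappa}$. The adversary thus answers $1$ with probability at most $2^{-\kappa}$ in $\mathsf{Env}'$. In $\mathsf{Env}$, it does so with at least the probability in (a), less $2^{-\kappa}$.

(b) The adversary runs the procedure and queries $\Book(k)$ for each key $k$ that it outputs. It can now evaluate every $\tau^5_{\sigma,k}$ for these keys. It proceeds as in (a), with $\theta$ in place of $\eps$, on $N$ further outputs for $x$. These outputs are independent of the procedure given the tables and $\msk$. In $\mathsf{Env}'$ they are ordinary, because $f(x)=0$.
\end{proof}

\begin{lemma}\label{lem:apart}
The lists of Definition~\ref{def:lists} satisfy property (ii), for a negligible $\nu$ that does not depend on $\mu$.
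\end{lemma}
\begin{proof}
Fix $f$ and $w$. We give a procedure as in Lemma~\ref{lem:tests}(b) whose output contains $\Gamma(f,w)$.

The procedure samples $t$ and $x_1,\dots,x_{t-1}$, and obtains a marked output for each $x_j$. It forms the strings $W_j$ and $Y_j$. It then runs the true detector on $W_1,Y_1,\dots,W_{t-1},Y_{t-1}$, and finally on $w$. We couple its coins with those of Definition~\ref{def:lists}.

Throughout, it keeps a collection of boxes with their handles. It begins by sealing every short box. It adds each box that it sees sealed, and each box that $\Open$ returns to it. It answers all queries with the true oracles. In addition, at a query $\Open(h,w')$, it takes the first box in its collection with handle $h$, if there is one. It evaluates this box on $w'$ gate by gate, under the same rules. At the end it outputs all keys that it saw passed to $\Dec$. The number of queries is bounded by a fixed polynomial.

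We claim that the collection contains $B$ before each round. Suppose this holds at the start of a run. Before its first deviation, $\RD$ enters only boxes that are in $B$ or were sealed earlier in the run. Each of them is the first box with its handle in the true table, since no miss has occurred. By induction along the run, the procedure enters the same boxes. It therefore sees every $\Seal$, $\Dec$, and $\Open$ query of $\RD$, up to and including the first deviation.

In a miss round, it has seen the sealing of each box added to $B$. In a refusal round, the true oracle returns the refused box to it. This proves the claim. The same induction on the run on $w$ shows that the output contains $\Gamma(f,w)$.
\end{proof}

For the next two lemmas, extend the main experiment with fresh samples
\[y\gets\Generate(\msk,x),\qquad Y\gets\cN(y),\qquad W\gets\cN(\Model(x)).\]
We write $\Sim$ for $\Sim_\sigma$. By Lemma~\ref{lem:tests}(a), the mean of a plain test on $y$ and its mean on an ordinary output differ by at most $\eps+\negl(\kappa)$. This holds even if the test is chosen as a function of the tables and the main experiment, because the lemma covers all plain tests at once.

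The \emph{footprint} $\Phi$ of this run of $\Generate$ is a set of at most $2T$ items. It contains the name of each cell that the run reads, the key of each such cell in $E$, and the value of each such cell in $S$, viewed as a handle.

\begin{lemma}\label{lem:footprint}
For large $\kappa$, the probability that $\Sim(Y)$ has a new item in $\Phi$ is at most $\zeta$.
\end{lemma}
\begin{proof}
Condition on the tables, $x$, $\dk_f$, and the learned state. Runs of $\RD$ on independent samples of $\cN(\Model(x))$ are then independent and identically distributed. Let $r_q$ be the probability that such a run has the item $q$. The expected number of new items common to two further runs is
\[\sum_q r_q^2(1-r_q)^M\le\frac1M\sum_q r_q\le\frac TM.\]

In the forward version, couple these two runs with two independent runs of $\Sim$. They agree until the second run reads a cell outside $K$ that the first run has read. Such a cell is a common new item in both pairs. Hence two runs of $\Sim$ on independent ordinary inputs share a new item with probability at most $T/M+Q^{-9}\le2T/M$.

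Let $g_q(w)$ be the probability that $q$ is a new item of $\Sim(w)$, and let $m_q=\Ex_W[g_q(W)]$. These depend on $\sigma$ and $x$. We have $\sum_qm_q\le T$ and $\Ex\sum_qm_q^2\le2T^2/M$. By fragility, H\"older's inequality, and Jensen's inequality, the mean of $\tau^1_\sigma$ on an ordinary output is at most
\[\frac1T\Ex\sum_qm_q^{1+\gamma}\le\frac1T\Ex\Bigl[\Bigl(\sum_qm_q\Bigr)^{1-\gamma}\Bigl(\sum_qm_q^2\Bigr)^{\gamma}\Bigr]\le\Bigl(\frac{2T}M\Bigr)^\gamma\le\eps.\]
Since $\tau^1_\sigma$ is plain, its mean on $y$ is at most $3\eps$ for large $\kappa$.

Put $\bar g_q(y)=\Ex[g_q(\cN(y))]$, so that $T\tau^1_\sigma(y)=\sum_q\bar g_q(y)^2$. The noise and the coins of $\Sim$ are independent of the run of $\Generate$. By Cauchy--Schwarz, the probability in the statement is at most
\[\Ex\sum_{q\in\Phi}\bar g_q(y)\le\sqrt{2T}\cdot\sqrt{3\eps T}=\zeta.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:meet}
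For $(x,f)\gets\mu$ and large $\kappa$, we have $\Pr[\Lambda(x)\cap\Gamma(f,W)\ne\emptyset]\ge\Delta-\eta$.
\end{lemma}
\begin{proof}
We use two facts about the forward version. First, $\RD(W)$ and $\Sim(W)$ have the same distribution given the history. Second, $\RD(Y)$ and $\Sim(Y)$ can be coupled to agree until they read a cell outside $K$ that $\Generate$ has read. Such a cell is a new item in $\Phi$, so Lemma~\ref{lem:footprint} bounds the probability that they disagree.

Let $V$ be the set of old keys in $\Lambda(x)$. We bound a sequence of probabilities.
\begin{itemize}
\item Let $p_0$ be the probability that $\RD(Y)$ has a miss. Then
\begin{align*}
\Pr[\Detect(\dk_f,Y)=1]&\lesssim\Pr[\RD(Y)=1]+p_0+\zeta\\
&\lesssim\Pr[\Sim(Y)=1]+p_0+2\zeta\\
&\lesssim\Pr[\Sim(W)=1]+p_0+3\zeta\\
&\lesssim\Pr[\Detect(\dk_f,W)=1]+p_0+4\zeta.
\end{align*}
The first line uses Lemma~\ref{lem:quiet}, the second uses the coupling, and the third uses the plain test $\tau^2_\sigma$. The last uses the first fact and Lemma~\ref{lem:quiet}. Hence $p_0\gtrsim\Delta-4\zeta$.

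\item For an old key $k$, let $\mathcal{E}_k$ be the event that $\Sim(Y)$ makes a search $\Dec(k,z)$ matched by a cell that lies outside $K$ and was read by $\Generate$. Let $p_1=\Pr[\bigcup_k\mathcal{E}_k]$.

By Lemma~\ref{lem:forward}, we may assume that a cell missed by $\RD(Y)$ lies in $K$ or was read by $\Generate$. Pass to $\Sim(Y)$ by the coupling, and discard the event that it has a new item in $\Phi$. This costs $\zeta$ in total.

Next discard the event that $\Sim(Y)$ misses a cell of $K$. The same event for $\Sim(W)$ has probability $\lesssim\zeta$, by the first fact and Lemma~\ref{lem:quiet}. By the plain test $\tau^3_\sigma$, this step costs $\lesssim2\zeta$.

In the remaining event, the missed cell is outside $K$ and was read by $\Generate$. The item of the search then belongs to $\Phi$, so it is old. If it were a handle, the cell would have matched a search in one of the first $M$ runs while still unread. Lemma~\ref{lem:forward} excludes this. So the item is an old key, and $p_1\gtrsim p_0-3\zeta$.

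\item Let $p_2$ be the probability that $\Sim(Y)$ calls $\Dec$ with a key in $V$. Let $P_k$ be the probability of $\mathcal{E}_k$ given the tables and the main experiment. There are at most $MT$ old keys. Those with $P_k<2\theta$ therefore contribute at most $2\theta MT=\zeta$ to $p_1$.

Suppose that $P_k\ge2\theta$. Then $\Generate(\msk,x)$ reads a cell $E(k,\cdot)$ with probability at least $2\theta$, and the mean of $\tau^5_{\sigma,k}$ on its output is at least $2\theta$.

In the forward version, $\Sim(W)$ is independent of the true cells outside $K$. By~\eqref{eq:sparse} and Lemma~\ref{lem:forward}, one of these cells matches one of its searches with probability at most $2Q^{-9}$. By Markov's inequality, except with probability $2Q^{-9}/\theta\le2Q^{-8}$, the tests $\tau^5_{\sigma,k}$ for all $k$ have mean at most $\theta$ under $\Model(x)$. In that case each key with $P_k\ge2\theta$ reveals $x$ and lies in $V$. Thus $p_2\gtrsim p_1-\zeta$.

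\item Let $p_3$ be the probability that $\Sim(W)$ calls $\Dec$ with a key in $V$. The test $\tau^4_{\sigma,V}$ is plain, so $p_3\gtrsim p_2-\zeta$.

\item Let $p_4$ be the probability that $\RD(W)$ calls $\Dec$ with a key in $V$. The first fact does not suffice here, because $V$ depends on unread cells. This is the purpose of the extra $j$ runs.

Work in the forward version, and continue the runs on ordinary inputs up to number $M+M'$. Let $\mathcal{H}_i$ be the history after $M+i$ runs. Let $Z_i$ be the transcript of the next run, including its input and coins. Given $\mathcal{H}_0$, the set $V$ is a subset of at most $MT$ known keys. The chain rule for mutual information gives
\[\sum_{i=0}^{M'-1}I(V;Z_i\mid\mathcal{H}_i)\le H(V\mid\mathcal{H}_0)\le MT.\]
The average term is at most $\zeta^2$. Given $\mathcal{H}_j$, the run $\RD(W)$ plays the role of $Z_j$, and $\Sim(W)$ is a copy of $Z_j$ that is independent of $V$. Pinsker's and Jensen's inequalities give $p_4\gtrsim p_3-\zeta$.
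\end{itemize}
If $\RD(W)$ calls $\Dec$ with a key in $V$ and does not deviate, then the two lists meet. By Lemma~\ref{lem:quiet}, this has probability $\gtrsim p_4-\zeta\gtrsim\Delta-11\zeta$. For large $\kappa$, the hidden $O(Q^{-2})$ is at most $\zeta$, and $12\zeta=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Fix a large $\kappa$. There are finitely many pairs of maps $(\Lambda,\Gamma)$ whose values are sets of at most $L$ strings of length at most $T$. The distributions on such pairs that satisfy (ii) form a compact convex set. By Lemmas~\ref{lem:apart} and~\ref{lem:meet}, for every $\mu$ some member of this set satisfies (i) on average over $\mu$. By the minimax theorem, one member satisfies (i) for every pair with $f(x)=1$.
\end{proof}

\subsection{Consequences}

\begin{lemma}\label{lem:product}
If every $\Model(x)$ is a product distribution on $\zo^n$, then the model is fragile, with $\gamma$ depending only on $\delta$.
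\end{lemma}
\begin{proof}
We use the general hypercontractivity theorem~\cite[Chapter~10]{OD14}. Consider a finite product space in which each outcome of each coordinate has probability at least $\delta$. For $q>2$ and $0\le\rho\le(q-1)^{-1/2}\delta^{1/2-1/q}$, the noise operator satisfies $\|\mathrm{T}_\rho g\|_2\le\|g\|_{q/(q-1)}$. The law of $y'$ is such a space. Choose $q>2$ so close to $2$ that $\rho=1-2\delta$ is allowed.

The pairs $(y'_i,y''_i)$ are independent. The correlation within the $i$-th pair is $\rho_i=\rho^2\,\mathrm{Var}(y_i)/\mathrm{Var}(y'_i)$, which lies in $[0,\rho^2]$. Expanding $g$ in the orthonormal product basis gives
\[\Ex[g(y')g(y'')]=\sum_{U\subseteq[n]}\hat g(U)^2\prod_{i\in U}\rho_i\le\|\mathrm{T}_\rho g\|_2^2\le\Ex[g(y')]^{2-2/q},\]
where the last step uses $0\le g\le1$. Take $\gamma=1-2/q$.
\end{proof}

Below we order each list and pad it to length $L$ with symbols that match nothing. We write $\Lambda_i$ and $\Gamma_j$ for the entries.

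\begin{proof}[Proof of Theorem~\ref{thm:classifier}]
Apply Theorem~\ref{thm:structure} with $\eta/2$, and put $\beta=(\eta/(8L^2))^2$. Fix any distribution $\pi$ on $\cX$. Sample $x\gets\pi$ and $W\gets\cN(\Model(x))$, and let $\pi(\cdot\mid w)$ be the posterior. Call $(x,w)$ \emph{light} if $\pi(x\mid w)<\beta$.

Independently sample a uniform inner-product policy $f$, and let $\chi_f(x)=2f(x)-1$. For each $x$ we have $\Pr_f[f(x)=1]=1/2$. For $x\ne x'$ we have $\Ex_f[\chi_f(x)\chi_f(x')]=0$.

Fix indices $i,j$, the lists, and $w$. For each label $a$, set
\[Z_a(f)=\sum_{x:\ (x,w)\text{ light},\ \Lambda_i(x)=a}\pi(x\mid w)\,\chi_f(x).\]
Cauchy--Schwarz and orthogonality give
\[\Ex_f\bigl[Z_{\Gamma_j(f,w)}(f)\bigr]\le\Bigl(\sum_a\Ex_f\bigl[Z_a(f)^2\bigr]\Bigr)^{1/2}\le\Bigl(\sum_{x:\ (x,w)\text{ light}}\pi(x\mid w)^2\Bigr)^{1/2}\le\sqrt\beta.\]
Let $\mathcal{M}_{ij}$ be the event that $(x,W)$ is light and $\Lambda_i(x)=\Gamma_j(f,W)$. Averaging over the lists and $W$ yields
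\[\tfrac12\Pr[\mathcal{M}_{ij}\mid f(x)=1]-\tfrac12\Pr[\mathcal{M}_{ij}\mid f(x)=0]\le\sqrt\beta.\]
By (ii), $\Pr[\mathcal{M}_{ij}\mid f(x)=1]\le2\sqrt\beta+\nu$. Conditioning on $f(x)=1$ does not change the law of $(x,W)$. So (i) and a union bound over $i,j$ give, for large $\kappa$,
\[\Pr[(x,W)\text{ is not light}]\ge\Delta-\eta/2-L^2(2\sqrt\beta+\nu)\ge\Delta-\eta.\]

The map $w\mapsto\{x:\pi(x\mid w)\ge\beta\}$ has list size at most $1/\beta$. It succeeds with probability at least $\Delta-\eta$ when $x\gets\pi$. Since $\pi$ was arbitrary, the minimax theorem gives a randomized classifier with the same list size that does so for every $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conj}]
We use Razborov's lemma~\cite{Raz92}. Consider pairs of $m$-element subsets of a set of size $4m-1$. Let $\mu_0$ be uniform on the disjoint pairs, and let $\mu_1$ be uniform on the pairs with exactly one common element. There are constants $c_1,c_2\in(0,1)$ such that, for all large $m$, every rectangle $\mathcal{R}$ satisfies
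\[\mu_1(\mathcal{R})\ge c_1\mu_0(\mathcal{R})-2^{-c_2m}.\]

Suppose that the advantage is at least $2\eta$ for infinitely many $\kappa$, where $\eta$ is an inverse polynomial. The prefix model is fragile by Lemma~\ref{lem:product}. Apply Theorem~\ref{thm:structure}, choose uniform $i,j\in[L]$, and set $a(x)=\Lambda_i(x)$ and $b(f,w)=\Gamma_j(f,w)$. If $f(x)=1$, then $\Pr[a(x)=b(f,W)]\ge\alpha:=\eta/L^2$. If $f(x)=0$, then $\Pr[a(x)=b(f,w)]\le\nu$ for every $w$.

Sample a uniform $x$ and a uniform $I\subseteq[\ell]$. Let $f$ accept the strings that agree with $x$ on $I$. Let $e\in\zo^\ell$ be the noise on the prefix, so that $W$ begins with $x\oplus e$. Then $W$ is uniform and independent of $(e,I)$.

Put $m=\lfloor\delta\ell/8\rfloor$, and choose the following sets uniformly:
\begin{itemize}[nosep]
\item a set $U_1$ of $m$ coordinates outside $I$ on which $e$ is $1$;
\item a set $U_2$ of $m$ coordinates inside $I$ on which $e$ is $0$;
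\item a set $U_3$ of $2m-1$ coordinates outside $I$ on which $e$ is $0$.
\end{itemize}
Each of the three classes of coordinates has expected size at least $\delta\ell/2$. So the choice is possible except with probability $2^{-\Omega(\ell)}$, which is negligible. Let $U=U_1\cup U_2\cup U_3$.

Fix $W=w$, the set $U$, and the restrictions of $e$ and $I$ to the complement of $U$, so that $a(x)=b(f,w)$ still has conditional probability at least $\alpha/2$. By symmetry, $(U_1,U_2)$ now has law $\mu_0$ on $U$. The labelings remain independent of it, with their original law.

For arbitrary $U_1,U_2\subseteq U$, define $x_{U_1}$ and $f_{U_2}$ as follows. Outside $U$, they use the bits and literals that have been fixed. Inside $U$, the string $x_{U_1}$ differs from $w$ exactly on $U_1$, and $f_{U_2}$ demands agreement with $w$ on $U_2$. For the sampled pair, these are $x$ and $f$. In general, $f_{U_2}(x_{U_1})=1$ if and only if $U_1\cap U_2=\emptyset$.

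Keep each label independently with probability $\rho=c_1\alpha/4$, and consider the random rectangle
\[\mathcal{R}=\{U_1:a(x_{U_1})\text{ is kept}\}\times\{U_2:b(f_{U_2},w)\text{ is kept}\}.\]
Then $\Ex[\mu_0(\mathcal{R})]\ge\rho\alpha/2$ and $\Ex[\mu_1(\mathcal{R})]\le\nu+\rho^2$. Razborov's lemma gives $\nu+\rho^2\ge2\rho^2-2^{-c_2m}$. This is impossible for large $\kappa$, since $\rho$ is an inverse polynomial while $\nu$ and $2^{-c_2m}$ are negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:construction}]
In a single run of $\Generate$, the codeword $E(k_x,u)$ is uniform. The output is therefore distributed as $\Model(x)$. With probability at least $\Delta-\negl(\kappa)$, the list contains $x$ and the recovered string is within distance $p$ of the codeword. An authorized key then accepts. On an ordinary output, the queries to $\Dec$ are independent of $E$, and each succeeds with probability at most $2^{-\kappa}$. This proves the claimed advantage.

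For undetectability, call an attribute \emph{rejected} if the adversary holds no key that accepts it. Replacing the codeword of each rejected output by a fresh uniform string turns $\mathsf{Env}$ into $\mathsf{Env}'$. The two environments can be coupled to agree until one of the following occurs: two attributes in the experiment receive the same PRC key, the generator repeats a value $u$, or the adversary forges a constrained key or makes a query, possibly nested, under $\msk$ or under the key $k_x$ of a rejected attribute. Until then, $\msk$ and these keys are uniform $\kappa$-bit strings, conditioned only on differing from polynomially many values. Each of the events thus has negligible probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Clearly (c) implies (a).

Assume (a), with inverse-polynomial advantage $\Delta$. Apply Lemma~\ref{lem:product} and Theorem~\ref{thm:structure} with $\eta=\Delta/2$. The string $W$ is uniform for every $x$, so we may sample it together with the lists and set $\Gamma(f)=\Gamma(f,W)$. The union of $\lceil2/\Delta\rceil$ independent copies, on disjoint sets of labels, satisfies (b).

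Assume (b). The union of $\kappa$ independent copies raises the probability of meeting to $1-2^{-\kappa}$ when $f(x)=1$. It keeps the other probability negligible. Following Newman~\cite{New91}, we replace the distribution by the uniform distribution on $O(4^\kappa\log(2|\cX||\cF|))$ samples from it. By Hoeffding's inequality, some choice of samples changes every meeting probability by at most $2^{-\kappa}$. A sample now has an index of polynomial length, and its labels can be given names of polynomial length. Let $L$ bound the list sizes, and set $n=LC\kappa$.

The master key consists of a random index and a $\kappa$-bit secret. For each label $a$, derive a $\kappa$-bit PRC key $k_a$ from the secret and $a$, using a random oracle supplied by $\Aux$. The key for $f$ is $\{k_a:a\in\Gamma(f)\}$. The output for $x$ is the concatenation of one fresh codeword under $k_a$ for each $a\in\Lambda(x)$, padded with uniform blocks. The detector tries each of its keys on each block. Since $\delta<p$, the advantage is $1-\negl(\kappa)$.

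Finally, fix polynomially many attributes and policies. Except with negligible probability, an attribute rejected by all of these policies has no label in any issued list. The PRC keys of its labels are then hidden from the adversary. Its codewords can be replaced by uniform strings as in the proof of Theorem~\ref{thm:construction}, which gives (c).
\end{proof}

\end{document}
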